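\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\Gh}{\mathcal{G}_{\mathsf{half}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Why does the Tukey Median break down?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhu, Jiao and Steinhardt on the breakdown point of the Tukey median for halfspace-symmetric distributions on $\bR^d$. The breakdown point is $1/\min(d+1,3)$ under additive corruptions and $1/\min(d+1,4)$ under total variation ($\TV$) corruptions. All the upper bounds follow from the fact that the heaviest vertex of a simplex is a Tukey median. All the lower bounds follow from the fact that a distant Tukey median puts every point in a halfspace of small mass. The proof needs no quantitative bias bound and quotes no theorem on depth or convexity.
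\end{abstract}

\tableofcontents

\section{Introduction}

A Tukey median is a point that is as hard as possible to cut off by a halfspace of small probability \citep{tukey1975}; see \eqref{eq.depth}. Its breakdown point is the amount of corruption needed to send it to infinity. In the additive model of \citet{huber1964}, the values $1/3$ for symmetric distributions in dimension $d\geq2$ and $1/(d+1)$ for general distributions go back to \citet{donoho1982} and \citet{donoho1992}. Later work on this model treats the maximum bias \citep{chen2002}, the exact breakdown point of a sample \citep{liu2016}, and metric spaces \citep{louvet2026}.

\citet[Theorem 1]{zhu2020} determined the breakdown point for halfspace-symmetric distributions in both the additive model and the $\TV$ model, where mass may also be removed. Theirs is the only proof of the full theorem that we know. Its upper bounds use three examples: a point mass on the line, a uniform ball analyzed by rotating hyperplanes, and a square deformed into a tetrahedron. Its lower bounds are read off from six bias estimates, stated through the generalized inverse of a decay function. The planar $\TV$ case also quotes the centerpoint theorem.

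In this paper, we prove the theorem from scratch in about a page. For the upper bounds we use a single example, the uniform distribution on the $k$ vertices of a simplex, and check it with one coordinate halfspace. Table~\ref{tab.summary} shows how it produces the three constants. For the lower bounds we note that breakdown at level $\epsilon$ leaves no point with depth much above $\epsilon$. Looking at the center of symmetry then gives $\epsilon\geq1/3$ or $\epsilon\geq1/4$, and counting the halfspaces in a minimal cover gives $\epsilon\geq1/(d+1)$. The lower-bound argument is the same in every dimension.

\begin{table}[htbp]
\centering
\begin{tabular}{ccllc}
\toprule
Dimension & Level & Support of $p^*$ & Corrupted support & Model\\
\midrule
$d\geq1$ & $1/2$ & one point & ends of a segment & additive, $\TV$\\
$d\geq2$ & $1/3$ & two points & corners of a triangle & additive, $\TV$\\
$d\geq3$ & $1/4$ & corners of a square & corners of a tetrahedron & $\TV$\\
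\bottomrule
\end{tabular}
\caption{The simplex example for $k=2,3,4$. All distributions are uniform, and the new vertex is a Tukey median however far away it is placed.}
\label{tab.summary}
\end{table}

Our contribution is the shorter route, and its ingredients have clear precedents. The equally weighted simplex is a standard example of a non-unique median \citep[Section 3.2.3]{nagy2018}, and our case $k=4$ is the tetrahedron of \citet{zhu2020}, placed differently. Comparing a distant point with a deep one is the idea of \citet{donoho1992}, which \citet{zhu2020} apply to the center of symmetry and to a centerpoint. Lemma~\ref{lem.cover} is the centerpoint bound of \citet{neumann1945} and \citet{rado1946}. We prove it by applying the argument of \citet{radon1921} for Helly's theorem directly to a cover. Covers by halfspaces of small mass are also used by \citet{donoho1992}, \citet{laketa2021} and \citet{cheng2026}.

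After the main proof, we recover the population and finite-sample bias bounds of \citet{zhu2020} for the Tukey median. Since our example allows unequal weights, it also shows that the threshold is sharp for random samples, however ties are broken.

\section{Preliminaries}

This section fixes notation. Distributions are Borel probability measures on $\bR^d$, the standard basis is $e_1,\dots,e_d$, and $\|\cdot\|$ is any norm.

\subsection{Tukey median}

The Tukey depth of $x\in\bR^d$ with respect to $p$ is
\begin{align}\label{eq.depth}
D(x,p)=\inf\{p(H)\mid H\text{ is a closed halfspace containing }x\}.
\end{align}
Requiring $x$ to lie on the boundary of $H$ gives the same value. The maximizers of $D(\cdot,p)$ are the Tukey medians of $p$, and $T(p)$ denotes the set of them.

\subsection{Halfspace-symmetric distributions}

As in \citet{zhu2020}, $p^*$ is halfspace-symmetric with center $\mu^*$ if, for $X\sim p^*$ and every $v\in\bR^d$, the law of $v^\top(X-\mu^*)$ is symmetric about $0$. Let $\Gh$ be the family of these distributions. Each of them satisfies
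\begin{align}\label{eq.center}
D(\mu^*,p^*)\geq1/2.
\end{align}
If $x\neq\mu^*$, then $x$ and $\mu^*$ lie in disjoint closed halfspaces, so $D(x,p^*)\leq1/2$. Hence $\mu^*\in T(p^*)$.

\subsection{Population corruption models}

Let $0\leq\epsilon<1$. An additive corruption of $p^*$ of level $\epsilon$ is a mixture $p=(1-\epsilon)p^*+\epsilon r$, where $r$ is any distribution. For every Borel set $A$ it satisfies
\begin{align}\label{eq.add}
(1-\epsilon)p^*(A)\leq p(A)\leq(1-\epsilon)p^*(A)+\epsilon.
\end{align}
A $\TV$ corruption of level $\epsilon$ is any $p$ with $\TV(p,p^*)\leq\epsilon$, meaning that for every Borel set $A$,
\begin{align}\label{eq.tv}
p^*(A)-\epsilon\leq p(A)\leq p^*(A)+\epsilon.
\end{align}
Thus additive corruptions are $\TV$ corruptions. In both models, $p^*$ is a corruption of itself at every level.

\subsection{Maximum bias and breakdown point}

In either model, the maximum bias is
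\begin{align*}
b(p^*,\epsilon)=\sup\{\|x-y\|\mid p\text{ is a level-$\epsilon$ corruption of }p^*,\ x\in T(p),\ y\in T(p^*)\},
\end{align*}
and the breakdown point of a family $\mathcal G$ is
\begin{align*}
\epsilon^*(\mathcal G)=\inf\{\epsilon\mid b(p^*,\epsilon)=\infty\text{ for some }p^*\in\mathcal G\}.
\end{align*}
A subscript $\add$ or $\TV$ indicates the model.

\section{Population analysis of Tukey median}

In this section, we prove Theorem 1 of \citet{zhu2020}, with its five cases collected into two formulas.

\begin{theorem}\label{thm.breakdown}
For every $d\geq1$,
\begin{align*}
\epsilon^*_{\add}(\Gh)=\max\Big(\frac13,\frac1{d+1}\Big),\qquad
\epsilon^*_{\TV}(\Gh)=\max\Big(\frac14,\frac1{d+1}\Big).
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.breakdown}]
We begin with the upper bound, which rests on the following lemma.

\begin{lemma}\label{lem.simplex}
Let $p$ be supported on affinely independent points, and let $z$ be one of largest mass. Then $z\in T(p)$. If every other point has smaller mass, then $T(p)=\{z\}$.
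\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem.simplex}]
Affine bijections preserve halfspaces, so we may assume that $z=0$ and that the other points are among $e_1,\dots,e_d$. Any $x\neq0$ has a coordinate $x_i\neq0$. The halfspace $\{y\mid y_i/x_i\geq1\}$ contains $x$, and it contains no point of the support except possibly $e_i$. Both claims now follow from
\begin{equation*}
D(x,p)\leq p(\{e_i\})\leq p(\{0\})\leq D(0,p).\qedhere
\end{equation*}
\end{proof}

Write the claimed breakdown point as $1/k$. Then $2\leq k\leq\min(d+1,4)$, and $k=4$ occurs only in the $\TV$ model. Let $S=\{0\}\cup\{e_i\mid 1\leq i\leq k-2\}$. For $t>0$, let $p_t$ be uniform on the $k$ points of $S\cup\{te_{k-1}\}$. Lemma~\ref{lem.simplex} gives $te_{k-1}\in T(p_t)$.

If $k\leq3$, let $p^*$ be uniform on the one or two points of $S$, so that $p_t$ arises by adding a point. If $k=4$, let $p^*$ be uniform on the square $S\cup\{e_1+e_2\}$, so that $p_t$ arises by moving a corner. In each case $p^*\in\Gh$ and $p_t$ is a corruption of level $1/k$. Letting $t\to\infty$ shows that $b(p^*,1/k)=\infty$.

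\medskip
For the lower bound we need one fact about arbitrary distributions.

\begin{lemma}\label{lem.cover}
If $D(y,p)<\beta$ for all $y\in\bR^d$, then $\beta\geq1/(d+1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem.cover}]
Every point lies in a closed halfspace of mass less than $\beta$. By continuity of $p$ from above, it also lies in an open one. Fix a closed ball $K$. By compactness, finitely many such open halfspaces $H_1,\dots,H_m$ cover $K$. Take $m$ minimal, so that for each $i$ some point $x_i\in K$ lies in $H_i$ and in no other $H_j$.

Suppose that $m>d+1$. Then $\sum_i\lambda_i(x_i,1)=0$ in $\bR^{d+1}$ for some $\lambda\neq0$. Scale $\lambda$ so that its positive entries sum to $1$. This gives two convex combinations with the same value,
\begin{align*}
w=\sum_{\lambda_i>0}\lambda_ix_i=\sum_{\lambda_i<0}(-\lambda_i)x_i.
\end{align*}
Since $w\in K$, some $H_j$ contains $w$. One of the two sums omits $x_j$, so it uses only points of the convex set $\bR^d\setminus H_j$, a contradiction. Thus $m\leq d+1$ and $p(K)\leq(d+1)\beta$. Now let $K$ increase to $\bR^d$.
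\end{proof}

Suppose that $p^*\in\Gh$ and $b(p^*,\epsilon)=\infty$. Given $\beta>\epsilon$, choose $R>0$ with $p^*(\|X\|_2\geq R)+\epsilon<\beta$. As the bias is infinite, some level-$\epsilon$ corruption $p$ (possibly $p^*$ itself) has a Tukey median $x$ with $\|x\|_2\geq R$. The halfspace $\{y\mid x^\top y\geq x^\top x\}$ contains $x$ and lies in $\{\|y\|_2\geq R\}$, so its $p$-mass is less than $\beta$ by \eqref{eq.tv}. No point is deeper than $x$, and therefore
\begin{align}\label{eq.shallow}
D(y,p)<\beta\quad\text{for all }y\in\bR^d.
\end{align}
Lemma~\ref{lem.cover} gives $\beta\geq1/(d+1)$. Taking $y=\mu^*$ and using \eqref{eq.center}--\eqref{eq.tv} gives $\beta>(1-\epsilon)/2$ in the additive model and $\beta>1/2-\epsilon$ in the $\TV$ model. Let $\beta\downarrow\epsilon$. We obtain $\epsilon\geq1/(d+1)$ in both models, together with $\epsilon\geq1/3$ and $\epsilon\geq1/4$ respectively.
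\end{proof}

The lower bound uses symmetry only through \eqref{eq.center}. The theorem therefore also holds for the wider notion of halfspace symmetry in \citet{zuo2000}, which is \eqref{eq.center} itself. For the family of all distributions, the same proof gives $1/(d+1)$ in both models: take $k=d+1$ with $p^*$ uniform on $S$, and omit the step $y=\mu^*$.

Although Theorem~\ref{thm.breakdown} no longer depends on the bias bounds of \citet[Theorem 2]{zhu2020}, they follow by keeping track of the mass of the distant halfspace, as those authors do. With $\|\cdot\|_*$ the dual norm, their decay function and its inverse are
\begin{align*}
h(t)=\sup_{\|v\|_*\leq1}p^*\big(v^\top(X-\mu^*)>t\big),\qquad h^{-1}(a)=\inf\{t\geq0\mid h(t)<a\},
\end{align*}
where $\inf\emptyset=\infty$. Taking complements gives $D(\mu^*,p^*)=1-h(0)$. Since $h(t)\leq p^*(\|X-\mu^*\|>t)$, the inverse is finite for $a>0$.

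\begin{theorem}\label{thm.bias}
Let $p^*\in\Gh$ have center $\mu^*$, and let $p$ be a corruption of level $\epsilon$. Every $x\in T(p)$ satisfies\footnote{The distance to the center is what the proof in \citet{zhu2020} controls. The same bound holds for $b(p^*,\epsilon)$ when $T(p^*)=\{\mu^*\}$, and in general twice the bound does.} $\|x-\mu^*\|\leq h^{-1}(a)$, where
\begin{align*}
a=\begin{cases}
\big[\max\big((1-\epsilon)(1-h(0)),\frac1{d+1}\big)-\epsilon\big]/(1-\epsilon)&\text{in the additive model},\\[4pt]
\max\big(1-h(0)-\epsilon,\frac1{d+1}\big)-\epsilon&\text{in the $\TV$ model}.
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.bias}]
We must show that $h(t)\geq a$ whenever $0\leq t<\|x-\mu^*\|$. Choose $v$ with $\|v\|_*=1$ and $v^\top(x-\mu^*)=\|x-\mu^*\|$. The halfspace $H=\{y\mid v^\top y\geq v^\top x\}$ has $p^*(H)\leq h(t)$. Since $x$ is deepest, Lemma~\ref{lem.cover} applies to every $\beta>D(x,p)$, and so
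\begin{align*}
\max\Big(D(\mu^*,p),\frac1{d+1}\Big)\leq D(x,p)\leq p(H).
\end{align*}
Bounding $D(\mu^*,p)$ from below and $p(H)$ from above by \eqref{eq.add} or \eqref{eq.tv} gives $h(t)\geq a$.
\end{proof}

\section{Finite sample analysis of Tukey median}

In this section, we show that the $\TV$ threshold also governs random samples. We use the two adversaries considered in \citet{zhu2020}. An oblivious adversary chooses a level-$\epsilon$ $\TV$ corruption of $p^*$, from which $n$ independent points are drawn. An adaptive adversary sees $n$ independent points from $p^*$ and replaces $n'$ of them, where $n'$ is stochastically dominated by the binomial distribution $\mathsf B(n,\epsilon)$. Let $\hat p_n$ be the resulting empirical distribution. Part (i) below is their Theorem 3, stated for all $d$ and proved by their method. Part (ii) is a converse.

\begin{theorem}\label{thm.sample}
Let $k=\min(d+1,4)$.
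\begin{enumerate}
\item[(i)] Let $p^*\in\Gh$ and $\delta\in(0,1)$. Against either adversary, with probability at least $1-\delta$, every $x\in T(\hat p_n)$ obeys the $\TV$ bound of Theorem~\ref{thm.bias} with $\epsilon$ replaced by
\begin{align*}
\tilde\epsilon=\epsilon+C\sqrt{\frac{d+1+\log(1/\delta)}n},
\end{align*}
where $C$ is a universal constant. This bound is finite when $\tilde\epsilon<1/k$.
\item[(ii)] Let $1/k<\epsilon<1$. There is $p^*\in\Gh$ such that, for every $t>0$, an oblivious adversary can force $T(\hat p_n)=\{te_{k-1}\}$ with probability at least $1-3e^{-n(\epsilon-1/k)^2/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two standard inequalities. By the VC inequality \citep[Chapters 2--4]{devroye2001}, with probability at least $1-\delta$ the empirical mass of every closed halfspace in an independent sample of size $n$ is within $C_0\sqrt{(d+1+\log(1/\delta))/n}$ of its true mass, where $C_0$ is universal. By the inequality of \citet{hoeffding1963}, an average of $n$ independent variables with values in an interval of length $L$ exceeds its mean by at least $u>0$ with probability at most $e^{-2nu^2/L^2}$, and likewise for the lower tail.

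(i) Apply the first inequality to the independent sample and, in the adaptive case, the second to the binomial that dominates $n'$. Allow each a failure probability of $\delta/2$. For a suitable $C$, this gives $|\hat p_n(H)-p^*(H)|\leq\tilde\epsilon$ for all closed halfspaces $H$. These are the only sets to which the proof of Theorem~\ref{thm.bias} applies \eqref{eq.tv}, so its conclusion holds. If $\tilde\epsilon<1/k$, then $a>0$ because $h(0)\leq1/2$.

(ii) Take $S$ and $p^*$ from the proof of Theorem~\ref{thm.breakdown}. Let $p$ put mass $\epsilon$ on $z=te_{k-1}$ and mass $(1-\epsilon)/(k-1)<1/k$ on each point of $S$. Only $z$ gains mass, so $\TV(p,p^*)=\epsilon$. For $s\in S$ and $X\sim p$, the variable $\mathbf 1\{X=z\}-\mathbf 1\{X=s\}$ lies in $[-1,1]$ and has mean greater than $\epsilon-1/k$. Hence $s$ is drawn at least as often as $z$ with probability at most $e^{-n(\epsilon-1/k)^2/2}$. There are at most three such events, and outside them Lemma~\ref{lem.simplex} gives $T(\hat p_n)=\{z\}$.
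\end{proof}

\section{Open Problem}

Theorem~\ref{thm.breakdown} concerns the worst member of $\Gh$, and the example attaining $1/4$ has only four atoms. For the standard Gaussian in dimension $d\geq3$, the $\TV$ breakdown point is at least $1/4$ by Theorem~\ref{thm.breakdown} and at most the additive value $1/3$ \citep{donoho1992,chen2002}. We do not know its exact value, or whether it depends on $d$.

\begin{thebibliography}{99}

\bibitem[Chen and Tyler(2002)]{chen2002}
Z.~Chen and D.~E. Tyler.
\newblock The influence function and maximum bias of Tukey's median.
\newblock \emph{The Annals of Statistics}, 30(6):1737--1759, 2002.

\bibitem[Cheng and Basu(2026)]{cheng2026}
H.~Cheng and A.~Basu.
\newblock A centerpoint theorem for three planar convex bodies.
\newblock arXiv:2609.32953, 2026.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
L.~Devroye and G.~Lugosi.
\newblock \emph{Combinatorial Methods in Density Estimation}.
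\newblock Springer, 2001.

\bibitem[Donoho(1982)]{donoho1982}
D.~L. Donoho.
\newblock Breakdown properties of multivariate location estimators.
\newblock Technical report, Harvard University, 1982.

\bibitem[Donoho and Gasko(1992)]{donoho1992}
D.~L. Donoho and M.~Gasko.
\newblock Breakdown properties of location estimates based on halfspace depth and projected outlyingness.
\newblock \emph{The Annals of Statistics}, 20(4):1803--1827, 1992.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huber(1964)]{huber1964}
P.~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock \emph{The Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[Laketa and Nagy(2021)]{laketa2021}
P.~Laketa and S.~Nagy.
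\newblock Halfspace depth for general measures: The ray basis theorem and its consequences.
\newblock arXiv:2106.00616, 2021.

\bibitem[Liu et~al.(2016)Liu, Zuo, and Wang]{liu2016}
X.~Liu, Y.~Zuo, and Q.~Wang.
\newblock Finite sample breakdown point of Tukey's halfspace median.
\newblock arXiv:1604.07039, 2016.

\bibitem[Louvet and Paindaveine(2026)]{louvet2026}
G.~Louvet and D.~Paindaveine.
\newblock Halfspace depth on metric spaces: Axioms and geometry.
\newblock arXiv:2612.28949, 2026.

\bibitem[Nagy et~al.(2018)Nagy, Sch{\"u}tt, and Werner]{nagy2018}
S.~Nagy, C.~Sch{\"u}tt, and E.~M. Werner.
\newblock Data depth and floating body.
\newblock arXiv:1809.10925, 2018.

\bibitem[Neumann(1945)]{neumann1945}
B.~H. Neumann.
\newblock On an invariant of plane regions and mass distributions.
\newblock \emph{Journal of the London Mathematical Society}, 20:226--237, 1945.

\bibitem[Rado(1946)]{rado1946}
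R.~Rado.
\newblock A theorem on general measure.
\newblock \emph{Journal of the London Mathematical Society}, 21:291--300, 1946.

\bibitem[Radon(1921)]{radon1921}
J.~Radon.
\newblock Mengen konvexer K{\"o}rper, die einen gemeinsamen Punkt enthalten.
\newblock \emph{Mathematische Annalen}, 83:113--115, 1921.

\bibitem[Tukey(1975)]{tukey1975}
J.~W. Tukey.
\newblock Mathematics and the picturing of data.
\newblock In \emph{Proceedings of the International Congress of Mathematicians}, volume~2, pages 523--531, 1975.

\bibitem[Zhu et~al.(2020)Zhu, Jiao, and Steinhardt]{zhu2020}
B.~Zhu, J.~Jiao, and J.~Steinhardt.
\newblock When does the Tukey median work?
\newblock arXiv:2001.07805, 2020.

\bibitem[Zuo and Serfling(2000)]{zuo2000}
Y.~Zuo and R.~Serfling.
\newblock General notions of statistical depth function.
\newblock \emph{The Annals of Statistics}, 28(2):461--482, 2000.

\end{thebibliography}
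\end{document}
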